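# Six Is the Least Section Order for Parallel Decomposition of Uniformly Damped Symmetric Negative Imaginary Systems with Simple Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A negative imaginary (NI) system with a pole at the origin need not be an integrator in parallel with another NI system. We determine how large the sections of a parallel decomposition must be. Every strictly proper, symmetric, uniformly damped NI system with simple poles is shown to be an exact finite sum of NI sections of order at most six, provided that stable modes may cancel between sections. The NI lemma then holds, in a nonminimal realization, with block diagonal state and Lyapunov matrices whose blocks have size at most six. A seventh-order example shows that size five is not enough. For a ninth-order example with damping margin of order $\varepsilon$, the least number of blocks of size at most six is $\Theta(\varepsilon^{-2})$.

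## I. Introduction

A flexible structure with collocated force actuators and position sensors is usually modelled as a sum of modes. Each mode is negative imaginary (NI), and hence so is the sum. This property underlies the robust stability theory of Lanzon and Petersen [2], [3], which was extended to undamped modes in [4].

Free body motion adds a pole at the origin. It was treated in [5] for plants consisting of an integrator in parallel with an NI system. Mabrok, Kallapur, Petersen and Lanzon [1] removed this parallel decomposition assumption, using an NI lemma with a semidefinite Lyapunov matrix. Their example, $1/(s(s+1))$, has no decomposition of the kind assumed in [5]. Necessary and sufficient stability conditions [6], [7] and converse theorems [8] have since been obtained. These results do not say how far the plants of [1] are from parallel connections of small NI sections, or whether the NI lemma can be strengthened to give a storage function that splits into small blocks.

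Related questions arise in network synthesis [9]. Foster's expansion splits a lossless impedance into sections of degree at most two. Miyata's method splits the real part of a lossy impedance, but the degrees of the pieces grow with the degree of the impedance. Bott and Duffin [10] showed that redundant states can be exchanged for a simpler network structure. We know of no earlier bound on the section order for lossy systems that is independent of the order of the system.

In this paper, we prove such a bound and show that it is optimal. For strictly proper, symmetric, uniformly damped NI systems with simple poles, sections of order six suffice. The pole at the origin is carried by scaled copies of the example in [1]. Order five fails even for single-input single-output (SISO) plants, however many sections are used. We also bound the number of sections from below, with a sharp exponent for orders six and seven.

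The idea that three pairs of poles should suffice comes from Hindmarsh's theorem [11], by which a continuous function whose $3\times3$ Pick matrices are positive semidefinite is analytic. Our construction is a finite and quantitative dual of that phenomenon, although the theorem itself is not used. The Cauchy–Pompeiu formula is applied in the manner of the Helffer–Sjöstrand calculus [12].

Section II gives definitions and preliminary lemmas. Section III contains the decomposition theorem and the lower bounds. Section IV discusses an example, and Section V concludes the paper.

## II. Preliminaries

All transfer functions are real rational. *Order* means McMillan degree, and *stable* means that all poles lie in $\operatorname{Re}s<0$. We call $G$ *symmetric* if $G(s)=G(s)^T$, which includes all SISO systems. It has *simple poles* if each of its entries has only simple poles. The letters $c,c'$ denote positive constants that may change between occurrences.

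**Definition 1** ([1]). A square proper transfer function matrix $G$ is NI if:

1. it has no pole in $\operatorname{Re}s>0$;
2. $j(G(j\omega)-G(j\omega)^*)\ge0$ whenever $\omega\ge0$ and $j\omega$ is not a pole;
3. its poles on the imaginary axis are simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)$ is Hermitian and positive semidefinite at each pole $j\omega_0$ with $\omega_0>0$.

We use the following direction of the NI lemma.

**Lemma 1** ([1, Lemma 2]). If $(A,B,C)$ is a minimal realization of a strictly proper NI system, then some $P=P^T\ge0$ satisfies
$$
\begin{bmatrix}PA+A^TP&PB-A^TC^T\\ B^TP-CA&-(CB+B^TC^T)\end{bmatrix}\le0. \tag{1}
$$

Inequality (1) states that $(Px-C^Tu)^T(Ax+Bu)\le0$ for all $x$ and $u$.

**Definition 2.** A *block certificate* for a strictly proper $G$ consists of a real realization $(A,B,C)$, not necessarily minimal, and a solution $P\ge0$ of (1), with $A$ and $P$ block diagonal for the same partition. Let $N_d(G)$ be the least number of blocks in a certificate whose blocks have size at most $d$. Put $N_d(G)=\infty$ if there is no such certificate.

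If $G$ is a sum of $N$ strictly proper NI systems of order at most $d$, then applying Lemma 1 to each of them gives $N_d(G)\le N$. Lower bounds on $N_d$ therefore apply to parallel decompositions.

For symmetric $G$, define the rational *dissipation function* $\rho_G$ by
$$
\rho_G(-s^2)=\tfrac s2\,(G(s)-G(-s)),\qquad\text{so that}\qquad \rho_G(\omega^2)=-\omega\operatorname{Im}G(j\omega). \tag{2}
$$
We write $\lambda=\omega^2$. The systems $1/(s+a)$ and $b/(s(s+b))$ have dissipation functions $\lambda/(\lambda+a^2)$ and $b^2/(\lambda+b^2)$, respectively.

**Definition 3.** A symmetric NI system $G$ is *uniformly damped* if, for some $c>0$,
$$
\rho_G(\lambda)\ge \frac{c\lambda}{(1+\lambda)^2}\,I\qquad(\lambda>0).
$$

Equivalently, $G$ remains NI when a small positive multiple of $(s+1)^{-2}I$ is subtracted. Adding $\varepsilon I/(s(s+1))$ to any symmetric NI system makes it uniformly damped, for every $\varepsilon>0$.

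The next lemma removes the poles on the imaginary axis and the leading high-frequency term.

**Lemma 2.** Let $G$ be a strictly proper, symmetric, uniformly damped NI system with simple poles. For all sufficiently small $b>0$,
$$
G(s)=\frac{bK}{s(s+b)}+\frac{M}{s+1/b}+\sum_l\frac{R_l}{s^2+\omega_l^2}+H(s). \tag{3}
$$
Here $K=\lim_{s\to0}sG(s)$, $M$ and $R_l$ are real positive semidefinite matrices, and $\omega_l>0$. The system $H$ is stable, strictly proper and symmetric, has simple poles, and satisfies
$$
cI\le(1+\lambda)^2\rho_H(\lambda)/\lambda\le c'I\qquad(\lambda>0). \tag{4}
$$

*Proof.* At a pole $j\omega_l$ with $\omega_l>0$, the limit in Definition 1 is Hermitian and symmetric, and hence real. The principal parts at $\pm j\omega_l$ therefore sum to $R_l/(s^2+\omega_l^2)$ with $R_l\ge0$. This term is even and does not contribute to (2), so $\rho_G$ has no pole in $[0,\infty]$.

We have $K=\rho_G(0)\ge0$. Put $M=\rho_G(\infty)\ge0$ and define $H$ by (3). Only (4) remains to be proved. The function
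$$
\rho_H(\lambda)=\rho_G(\lambda)-\frac{b^2K}{\lambda+b^2}-\frac{b^2M}{\lambda^{-1}+b^2}
$$
vanishes at $0$ and $\infty$, which gives the upper bound.

Write $\rho_G=K+\lambda K_1+O(\lambda^2)$. Uniform damping makes $K_1$ positive definite on $\ker K$, so $\tau K+K_1>0$ for large $\tau$. Hence
$$
\frac{\rho_H(\lambda)}{\lambda}=\frac{K}{\lambda+b^2}+K_1+O(\lambda+b^2)\ge cI
$$
whenever $\lambda+b^2$ is small enough. The substitution $\lambda\mapsto1/\lambda$ gives the corresponding bound near infinity. On the remaining compact interval, $\rho_H$ converges uniformly to $\rho_G>0$ as $b\to0$. ∎

We now map the frequency range to $[0,1]$. Given $\beta>0$ and a stable, strictly proper, symmetric $H$, put
$$
t=\frac{\lambda}{\lambda+\beta^2},\qquad F_H(t)=(\lambda+\beta^2)^2\,\frac{\rho_H(\lambda)}{\lambda}. \tag{5}
$$
The map $H\mapsto F_H$ is linear. It is injective because $H$ is the stable part of $H(s)-H(-s)$.

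Let $\mathcal R$ be the space of real rational functions of $t$ that have only simple poles, have no pole in $[0,1]$, and are $O(t^{-2})$ at infinity. Suppose that $H$ has simple poles, $\rho_H(\infty)=0$, and $-\beta$ is not a pole of $H$. Then the entries of $F_H$ belong to $\mathcal R$. Indeed, $H=\sum_pH_p/(s+p)$ gives $\rho_H/\lambda=\sum_pH_p/(\lambda+p^2)$ with $\sum_pH_p=0$, and $\lambda+\beta^2=\beta^2/(1-t)$.

**Definition 4.** A *cell* is a real rational function $p(t)/q(t)$ with $\deg p\le4$ and $\deg q\le6$, such that $q\ne0$ and $p/q\ge0$ on $[0,1]$.

**Lemma 3.** Every cell equals $F_g$ for some stable, strictly proper, SISO NI system $g$ of order at most six.

*Proof.* Define the polynomials $\hat p(\lambda)=(\lambda+\beta^2)^4p(t)$ and $\hat q(\lambda)=(\lambda+\beta^2)^6q(t)$. Since $q\neq0$ on $[0,1]$, the polynomial $\hat q$ has degree exactly six and no zero in $[0,\infty)$. The function $-2s\,\hat p(-s^2)/\hat q(-s^2)$ is odd and strictly proper. It has no imaginary poles and at most six stable poles, counted with multiplicity.

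Let $g$ be its stable part. The function then equals $g(s)-g(-s)$, so $\rho_g=\lambda\hat p/\hat q\ge0$ on $[0,\infty)$. Thus $g$ is NI and $F_g=p/q$. ∎

The last lemma of this section is the starting point for the lower bounds.

**Lemma 4.** Suppose that a strictly proper SISO NI system $G$ has a certificate with $N$ blocks of size at most $d$. Then $\rho_G=\sum_{i=1}^N\rho_i$, where each $\rho_i$ is nonnegative and bounded on $[0,\infty)$ and is a ratio of real polynomials of degree at most $d$.

*Proof.* Let $G_i=C_i(sI-A_i)^{-1}B_i$ be the transfer function of block $i$, and put
$$
Q_i(x_i,u)=(P_ix_i-C_i^Tu)^T(A_ix_i+B_iu).
$$
By (1), $\sum_iQ_i\le0$. The variables $x_i$ are independent, so the numbers $\sigma_i=\sup_{x_i}Q_i(x_i,1)$ are finite and have a nonpositive sum. Increase $\sigma_1$ until the sum is zero. Homogeneity and continuity give $Q_i(x_i,u)\le\sigma_iu^2$ for all $(x_i,u)$.

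Apply this inequality to the real and imaginary parts of $\big((j\omega I-A_i)^{-1}B_i,\,1\big)$ and add the results. This gives $-\rho_{G_i}(\omega^2)\le\sigma_i$. Hence the functions $\rho_i=\rho_{G_i}+\sigma_i$ are nonnegative and sum to $\rho_G$. They are bounded because $\rho_G$ is bounded. The degree bound follows from (2). ∎

## III. Main Results

Our first result bounds the section order independently of the order of the plant and the number of its inputs.

**Theorem 1.** Let $G$ be a strictly proper, symmetric, uniformly damped NI system with simple poles, and let $K=\lim_{s\to0}sG(s)$. Then there are $b>0$, finitely many real vectors $v_i$, and strictly proper SISO NI systems $g_i$ of order at most six such that
$$
G(s)=\frac{bK}{s(s+b)}+\sum_i g_i(s)\,v_iv_i^T. \tag{6}
$$
Each $g_i$ is either stable or of the form $1/(s^2+\omega_l^2)$, where $j\omega_l\neq0$ is a pole of $G$. In particular, $N_6(G)<\infty$.

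The main step is the following lemma. Its proof places auxiliary poles at the vertices of a triangulation. A triangle and its mirror image supply the six poles of a section, and Stokes' theorem makes the auxiliary poles cancel.

**Lemma 5.** Let $f\in\mathcal R$ be nonnegative on an open interval containing $[0,1]$. There is a constant $c$ such that, for all sufficiently small $\varepsilon>0$, the function $f+\varepsilon$ is a sum of at most $c\varepsilon^{-2}$ cells.

*Proof.* Assume $f\not\equiv0$. Write $z=\xi+jy$ and $\bar\partial=\frac12(\partial_\xi+j\partial_y)$, and let $dS$ denote area measure. Throughout, $t\in[0,1]$.

Choose $\sigma\in(0,1)$ so that, with $J=[-\sigma,1+\sigma]$, the function $f$ is analytic near $J\times[-\sigma,\sigma]$ and nonnegative on a real neighbourhood of $J$. Its zeros in $J$ have even multiplicity, so $(f')^2/f$ is bounded on $J$. Taylor's formula then gives
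$$
|f(z)|+|yf'(\xi)|=O\big(f(\xi)+y^2\big)\qquad(\xi\in J,\ |y|\le\sigma). \tag{7}
$$

*Step 1: the triangulation.* Let $\eta>0$ be small, and put
$$
y_0=\eta^{4/3},\qquad \delta(z)=\operatorname{dist}(z,J),\qquad w(\delta)=\delta^{1/4}(1+\delta),
$$
$$
\Omega=\{z: y_0\le\delta(z)\le\eta^{-1/2}\}.
$$
On $\Omega$ we have $\eta w(\delta)\le2\delta$. Let $\gamma\in(0,1/10]$ be a constant, to be fixed in Step 4 independently of $\eta$.

Take the Whitney decomposition of $\mathbb C\setminus J$ into the maximal dyadic squares $U$ with $\operatorname{diam}U\le\operatorname{dist}(U,J)$; see [13, Ch. VI]. Maximality gives $\operatorname{diam}U\le\delta\le4\operatorname{diam}U$ on $U$. Cut each $U$ into the largest equal dyadic squares whose diameter is at most $\gamma\eta w(\operatorname{diam}U)$, leaving $U$ whole if it is already that small. Any two of the resulting squares that touch have comparable sizes.

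Join the centre of each square to every corner of a square that lies on its boundary. This gives an edge-to-edge triangulation that is symmetric about the real axis. Its angles are bounded below by an absolute constant. If a triangle $T$ contains a point $z\in\Omega$, then
$$
\operatorname{diam}T\le\gamma\eta w(\delta(z))\le\delta(z)/5. \tag{8}
$$
The area of such a triangle is comparable to $(\gamma\eta w(\delta))^2$ at each of its points. Since $w(\delta)^{-2}=\delta^{-1/2}(1+\delta)^{-2}$ is integrable over $\mathbb C$, only $O(\gamma^{-2}\eta^{-2})$ triangles meet $\Omega$.

Put $\kappa_z(t)=1/(t-z)$. Let $\tilde\kappa_z(t)$ be the continuous function of $z$ that is affine in $(\xi,y)$ on each triangle and equals $\kappa_z(t)$ at the vertices. On a triangle with vertices $a_1,a_2,a_3$, the function $\tilde\kappa_z$ is a convex combination of the $\kappa_{a_i}$. The function $\bar\partial\tilde\kappa_z$ is a linear combination of them whose coefficients sum to zero.

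By (8), $|t-z'|/|t-z|\in[4/5,6/5]$ for $z\in T\cap\Omega$ and $z'\in T$. Affine interpolation reproduces the first-order Taylor polynomial of $\kappa$ at $z$, and $\bar\partial$ annihilates that polynomial. The Taylor remainder at the vertices is $O((\operatorname{diam}T)^2|t-z|^{-3})$. The lower bound on the angles therefore gives
$$
|\bar\partial\tilde\kappa_z(t)|=O\big(\gamma\eta\,w(\delta(z))\,|t-z|^{-3}\big) \tag{9}
$$
almost everywhere in $\Omega$, with an absolute implied constant.

*Step 2: two rules for forming cells.* Say that a function $E(t)$ has *cost* $\alpha\ge0$ if $E+\alpha$ is a sum of at most two cells. Write $D(a)=\operatorname{dist}(a,[0,1])$. For points $a,a_i\notin[0,1]$, the following rules hold.

(R1) The function $\operatorname{Re}(\theta\kappa_a)$ has cost $|\theta|/D(a)$.

(R2) Let $E=\operatorname{Re}\sum_{i=1}^3\theta_i\kappa_{a_i}$ with $\operatorname{Re}\sum_i\theta_i=0$. If $\alpha\ge0$ and $E\ge-\alpha|t-a_1|^{-2}$ on $[0,1]$, then $E$ has cost $\alpha/D(a_1)^2$.

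Rule (R1) is immediate. In (R2), the function $E+\alpha|t-a_1|^{-2}$ can be written over the denominator $\prod_i|t-a_i|^2$ and is $O(t^{-2})$ at infinity, so it is a cell. The function $\alpha D(a_1)^{-2}-\alpha|t-a_1|^{-2}$ is a second cell.

*Step 3: an exact identity.* Write $f=\sum_pf_p\kappa_p$, where $f_p$ is the residue at the pole $p$. For small $\eta$, all these poles lie inside $\Omega$. The Cauchy–Pompeiu formula, applied with the Lipschitz function $\tilde\kappa$, gives
$$
\pi\sum_pf_p\tilde\kappa_p=\frac1{2j}\oint_{\partial\Omega}f\tilde\kappa\,dz-\int_\Omega f\,\bar\partial\tilde\kappa\,dS. \tag{10}
$$

On the box $\mathcal B=J\times[y_0,\sigma]$, define
$$
\Psi=\eta\Big(\tfrac14y^{-3/4}f(\xi)+jy^{1/4}f'(\xi)\Big),\qquad
\mu=\eta\Big(\tfrac3{16}y^{-7/4}f(\xi)-y^{1/4}f''(\xi)\Big).
$$
Differentiation gives $2j\bar\partial\Psi=\mu$. By Stokes' theorem,
$$
\operatorname{Im}\oint_{\partial\mathcal B}\Psi\tilde\kappa\,dz=\int_{\mathcal B}\big[\mu\operatorname{Im}\tilde\kappa+2\operatorname{Re}(\Psi\,\bar\partial\tilde\kappa)\big]dS. \tag{11}
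$$

Let $\Omega_+$ be the upper half of $\Omega$. Combining (10) and (11), and using the symmetry about the real axis, we obtain
$$
\pi f=E_1+E_2+E_3+E_4+E_5, \tag{12}
$$
where
$$
\begin{aligned}
E_1&=\int_{\mathcal B}\big[\mu\operatorname{Im}\tilde\kappa-2\operatorname{Re}\big((f-\Psi)\bar\partial\tilde\kappa\big)\big]dS,\\
E_2&=-2\operatorname{Re}\int_{\Omega_+\setminus\mathcal B}f\,\bar\partial\tilde\kappa\,dS,\\
E_3&=\operatorname{Im}\int_J\big((f-\Psi)\tilde\kappa\big)\big|_{z=\xi+jy_0}\,d\xi,\\
E_4&=\tfrac12\operatorname{Im}\int_{\Gamma}f\tilde\kappa\,dz-\operatorname{Im}\int_{\Gamma'}\Psi\tilde\kappa\,dz,\\
E_5&=\pi\operatorname{Re}\sum_pf_p(\kappa_p-\tilde\kappa_p).
\end{aligned}
$$
Inside these integrals, $f$ means $f(z)$. The path $\Gamma$ consists of the outer boundary of $\Omega$ and its two inner semicircles of radius $y_0$. The path $\Gamma'$ consists of the top and the two vertical sides of $\mathcal B$.

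*Step 4: the cost of each term.*

*The term $E_1$.* On $\mathcal B$ we have $\delta=y$ and $\eta y^{-3/4}\le1$. Thus (7) gives $|f(z)-\Psi(z)|=O(f(\xi)+y^2)$. By (8), $\operatorname{Im}\tilde\kappa_z$ is comparable to $y|t-z|^{-2}$. Together with (9), this shows that the integrand of $E_1$ is at least
$$
\frac{\eta}{|t-z|^2}\Big[(c-c'\gamma)\,y^{-3/4}f(\xi)-c'y^{5/4}\Big],
$$
with $c,c'$ independent of $\gamma$ and $\eta$. Fix $\gamma\le c/c'$. The integrand is then at least $-c'\eta y^{5/4}|t-z|^{-2}$.

The contribution of one triangle $T$ has the form in (R2), since its coefficients sum to the imaginary number $-j\int_{T\cap\mathcal B}\mu\,dS$. Its cost is $O\big(\eta\int_{T\cap\mathcal B}y^{-3/4}dS\big)$. These costs sum to $O(\eta)$.

*The term $E_2$.* On $\Omega_+\setminus\mathcal B$ we have $D(z)\ge\sigma$, so $|t-z|$ is comparable to $1+|z|$. By (9) and (R2), the contributions of the triangles have total cost
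$$
O\Big(\eta\int_{\mathbb C}|f(z)|(1+|z|)^{-7/4}dS\Big)=O(\eta).
$$
The integral converges because $f$ has simple poles and is $O(z^{-2})$ at infinity.

*The term $E_3$.* At $y=y_0$ we have $\Psi=\frac14f(\xi)+jy_0f'(\xi)$. Hence $f(z)-\Psi(z)=\frac34f(\xi)+O(y_0^2)$. The main term contributes a nonnegative combination of the cells $\operatorname{Im}\kappa_a$, where $a$ ranges over vertices in the upper half-plane. The remainder contributes $\sum_a\operatorname{Re}(\theta_a\kappa_a)$, with $\sum_a|\theta_a|=O(y_0^2)$ and $D(a)\ge4y_0/5$. By (R1), the total cost is $O(y_0)=O(\eta)$.

*The term $E_4$.* This term also has the form $\sum_a\operatorname{Re}(\theta_a\kappa_a)$. The semicircles and $\Gamma'$ give $\sum_a|\theta_a|=O(\eta)$ with $D(a)\ge\sigma/2$. The outer boundary gives $\sum_a|\theta_a|=O(\eta^{1/2})$ with $D(a)\ge\frac45\eta^{-1/2}$. By (R1), the total cost is $O(\eta)$.

*The term $E_5$.* Let the pole $p$ lie in the triangle with vertices $a_1,a_2,a_3$, and put
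$$
\ell_p=\kappa_{a_1}+\frac{p-a_1}{a_2-a_1}(\kappa_{a_2}-\kappa_{a_1}).
$$
Each of $\kappa_p-\ell_p$ and $\ell_p-\tilde\kappa_p$ is a combination of three kernels whose coefficients sum to zero. Both are $O(\eta)$ on $[0,1]$, since the triangle has diameter $O(\eta)$ and $p$ is a fixed point outside $[0,1]$. By (R2), the total cost is $O(\eta)$.

Thus (12) expresses $f$ as a sum of $O(\eta^{-2})$ functions whose costs total at most $c_0\eta$, with $c_0$ independent of $\eta$. Take $\eta=\varepsilon/c_0$. Any unused part of $\varepsilon$ is a nonnegative constant, which is itself a cell. ∎

*Proof of Theorem 1.* Apply Lemma 2, and write $K$, $M$ and $R_l$ as sums of matrices $vv^T$. It remains to decompose $H$. Choose $\beta$ so that $-\beta$ is not a pole of $H$. Then $F_H$ has entries in $\mathcal R$, and it is positive definite on $[0,1]$ by (4).

We first reduce to scalar functions. Let $V_1,\dots,V_n$ be a basis of the real symmetric matrices that consists of matrices $vv^T$. Choose $\alpha>0$ such that $F_H-\alpha\sum_lV_l\ge0$ on $[0,1]$. Extend this difference to a continuous, compactly supported, positive semidefinite function on $\mathbb R$. Its Poisson integrals converge to it uniformly. Their Riemann sums therefore approximate it uniformly on $[0,1]$ by finite sums $\sum_iS_i|t-z_i|^{-2}$, with $S_i\ge0$ and $\operatorname{Im}z_i>0$. For a sufficiently good approximation,
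$$
F_H=\sum_i\frac{S_i}{|t-z_i|^2}+\sum_lf_lV_l,\qquad f_l\in\mathcal R,\quad f_l\ge\alpha/2\ \text{ on }[0,1].
$$

Each $|t-z_i|^{-2}$ is a cell. For small $\varepsilon>0$, write
$$
f_l=\Big(f_l-\frac{\alpha}{4(1+t^2)}+\varepsilon\Big)+\Big(\frac{\alpha}{4(1+t^2)}-\varepsilon\Big).
$$
The first bracket is a finite sum of cells by Lemma 5, and the second is a cell. Hence $F_H$ is a finite sum of cells multiplied by matrices $vv^T$. Lemma 3 and the injectivity of (5) give (6). ∎

We now show that the number six cannot be reduced. For $k\ge2$ and $\varepsilon>0$, define
$$
G_{k,\varepsilon}(s)=\frac{\varepsilon}{s(s+1)}+H_k(s),\qquad
H_k(s)=\sum_{i=1}^{2k+2}\frac{\prod_{l=1}^k(i^2+l)^2}{\prod_{n\ne i}(n^2-i^2)}\cdot\frac1{s+i}, \tag{13}
$$
where $n$ ranges over $1,\dots,2k+2$. By partial fractions, the dissipation function of $G_{k,\varepsilon}$ is
$$
\rho_{k,\varepsilon}(\lambda)=\frac{\varepsilon}{1+\lambda}+\frac{\lambda\prod_{l=1}^k(\lambda-l)^2}{\prod_{i=1}^{2k+2}(\lambda+i^2)}. \tag{14}
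$$
Thus $H_k$ is NI, and $G_{k,\varepsilon}$ satisfies the hypotheses of Theorem 1. For small $\varepsilon$, the plant $G_{k,\varepsilon}$ has order $2k+3$ and poles $0,-1,\dots,-(2k+2)$.

**Theorem 2.** For each $k\ge2$, there are $c,c'>0$ such that the following hold for all sufficiently small $\varepsilon>0$.

1. $N_5(G_{k,\varepsilon})=\infty$.
2. If $k\ge3$, then $N_{2k+1}(G_{k,\varepsilon})\ge c\,\varepsilon^{-2/(k-2)}$.
3. $G_{k,\varepsilon}$ is a sum of at most $c'\varepsilon^{-2}$ strictly proper NI systems of order at most six, all but one of which are stable.

*Proof.* Let $r=2$ for part 1 and $r=k$ for part 2. Suppose that $G_{k,\varepsilon}$ has a certificate with $N$ blocks of size at most $2r+1$. Write $\rho_{k,\varepsilon}=\sum_i\rho_i$ as in Lemma 4, and put
$$
m_i=\rho_i(\infty)+\sum_{l=0}^r\rho_i(l).
$$
By (14),
$$
m_i\ge0,\qquad \sum_im_i\le(r+1)\varepsilon. \tag{15}
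$$
Implied constants below depend only on $k$.

Let $\Delta_R$ be the open disc with centre $3j$ and radius $R$. We claim that
$$
\rho_i=\varphi_i/\pi_i\quad\text{on }\Delta_{3/2},\qquad |\varphi_i|=O(m_i), \tag{16}
$$
where $\varphi_i$ is analytic and $\pi_i$ is a monic polynomial of degree at most $r$ with all its roots in $\Delta_2$.

To prove the claim, write $\rho_i=p/q$ with $q>0$ and $p\ge0$ on $[0,\infty)$. After multiplying both by a power of $1+\lambda$, we may assume that $\deg p\le\deg q=2r+1$. Normalize so that $\|q\|=1$, where the norm is the sum of the absolute values of the coefficients.

Let $L(p)$ be the coefficient of $\lambda^{2r+1}$ in $p$ plus $\sum_{l=0}^rp(l)$. Then $L(p)=O(m_i)$. If a polynomial of degree at most $2r+1$ is nonnegative on $[0,\infty)$ and is annihilated by $L$, then it has degree at most $2r$, a zero at $0$, and double zeros at $1,\dots,r$. It therefore vanishes identically. By compactness, $\|p\|=O(L(p))=O(m_i)$.

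The real polynomial $q$ has at most $r$ roots in the open upper half-plane, which contains $\Delta_2$. Let $\pi_i$ be the monic factor of $q$ formed from its roots in $\Delta_2$. These roots satisfy $|a|\le5$. Every other root satisfies $|z-a|\ge c(1+|a|)$ for $z\in\Delta_{3/2}$. If $q_0$ is the leading coefficient of $q$, then $1=\|q\|\le|q_0|\prod_a(1+|a|)$. Hence $|q/\pi_i|\ge c$ on $\Delta_{3/2}$, which proves (16).

The second term of (14) has only real zeros and poles. For small $\varepsilon$, we therefore also have
$$
|\rho_{k,\varepsilon}|\ge c\quad\text{on }\Delta_1. \tag{17}
$$

*Part 1.* Here $\deg\pi_i\le2$. Let $\psi$ be a fixed smooth function that is radial about $3j$, is supported in $\Delta_1$, and has integral one. The mean value property gives
$$
\rho_{k,\varepsilon}(3j)=\sum_i\ \mathrm{p.v.}\!\int\frac{\chi_i}{\pi_i}\,dS,\qquad\chi_i=\psi\varphi_i, \tag{18}
$$
where principal values are taken by deleting small discs about the poles. By (16) and Cauchy's estimates, both the maximum modulus and the Lipschitz constant of $\chi_i$ are $O(m_i)$.

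We show that the $i$th term of (18) is $O(m_i)$. This is clear if $\deg\pi_i\le1$. If $\pi_i=(z-a)(z-a')$, the term equals
$$
\int_{|\zeta|\le3}\frac{\chi_i(a+\zeta)-\chi_i(a'+\zeta)}{(a-a')\,\zeta}\,dS
\qquad\text{or}\qquad
\int_{|\zeta|\le3}\frac{\chi_i(a+\zeta)-\chi_i(a)}{\zeta^2}\,dS,
$$
according to whether $a\ne a'$ or $a=a'$. Both integrands are $O(m_i/|\zeta|)$, which gives the bound.

Now (15) and (18) give $\rho_{k,\varepsilon}(3j)=O(\varepsilon)$, uniformly in $N$. This contradicts (17) for small $\varepsilon$.

*Part 2.* Put $h=(2kN)^{-1/2}$. Remove from $\Delta_1$ the discs of radius $h$ about the roots of all the $\pi_i$. There are at most $kN$ roots, so the remaining set $\Delta'$ has area at least $\pi/2$. On $\Delta'$,
$$
|\pi_i(z)|^{-1}\le1+\sum_{\pi_i(a)=0}|z-a|^{-k}.
$$
Since $k\ge3$, the integral of the right side over $\Delta'$ is $O(h^{2-k})$. By (15)–(17),
$$
c\le\int_{\Delta'}|\rho_{k,\varepsilon}|\,dS\le\sum_i\int_{\Delta'}|\rho_i|\,dS=O(\varepsilon h^{2-k})=O\big(\varepsilon N^{(k-2)/2}\big).
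$$
Rearranging gives the stated bound.

*Part 3.* We have
$$
\frac1{s(s+1)}=\frac1{s(2s+1)}+g(s),\qquad g(s)=\frac1{(s+1)(2s+1)},
$$
and both terms are NI. Take $\beta=1/3$ in (5). Then $F_g$ is a constant divided by a quadratic, and $F_g\ge c_1$ on $[0,1]$ for some $c_1>0$. Thus $\varepsilon(F_g-c_1)$ is a cell.

By (14), $F_{H_k}$ belongs to $\mathcal R$, is nonnegative on $[0,1]$, and is positive at both endpoints. Lemma 5 expresses $F_{H_k}+c_1\varepsilon$ as a sum of $O(\varepsilon^{-2})$ cells. By Lemma 3, $H_k+\varepsilon g$ is a sum of $O(\varepsilon^{-2})$ stable NI sections of order at most six. Adding the section $\varepsilon/(s(2s+1))$ completes the proof. ∎

**Remark 1.** Uniform damping cannot be omitted from Theorem 1. With $\varepsilon=0$ and $r=k$, relations (15) and (16) force every $\rho_i$ to vanish. Hence $H_k$, which has order $2k+2$, has no certificate with smaller blocks. Some restriction on pole multiplicity is also needed, since blocks of size six cannot produce a pole of multiplicity seven.

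**Remark 2.** The results have a counterpart for positive real functions. Let $Z$ be a stable proper scalar impedance with simple poles and $\operatorname{Re}Z(j\omega)\ge c/(1+\omega^2)$. Applying Theorem 1 to $Z(s)/s$ shows that $Z$ is a finite series connection of positive real impedances of degree at most six. For small $\varepsilon$, the sixth-degree impedance $sG_{2,\varepsilon}(s)$ is not a finite sum of positive real functions of lower degree. Indeed, their real parts would be functions $\rho_i$ of the kind excluded in part 1 of Theorem 2.

## IV. Illustrative Example

Consider the ninth-order plant $G=G_{3,\varepsilon}$. Its poles are $0,-1,\dots,-8$, and
$$
-\omega\operatorname{Im}G(j\omega)=\frac{\varepsilon}{1+\omega^2}+\frac{\omega^2(\omega^2-1)^2(\omega^2-2)^2(\omega^2-3)^2}{\prod_{i=1}^{8}(\omega^2+i^2)}.
$$
The largest constant allowed in Definition 3 lies between $\varepsilon$ and $2\varepsilon$. The residue at the origin is $\varepsilon$, and the dissipation function of $G-\varepsilon/s$ equals $-\varepsilon/2$ at $\omega=1$. The plant therefore belongs to the class of [1] but does not satisfy the assumption of [5].

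As $\varepsilon\to0$, the least number of blocks is as follows.

| Largest block size $d$ | $N_d(G)$ |
|---|---|
| $d\le5$ | $\infty$ |
| $d=6,7$ | $\Theta(\varepsilon^{-2})$ |
| $d=8$ | $2$ |
| $d\ge9$ | $1$ |

The first two rows follow from Theorem 2. The last two follow from (13) and the fact that $G$ has order nine. Each upper bound comes from a parallel decomposition, so the same table gives the least number of NI sections.

Reducing the block size from eight to seven thus forces the state dimension to be at least $c\varepsilon^{-2}$. Moreover, the proof of part 1 of Theorem 2 applies whenever every $\pi_i$ has degree at most two. Any certificate with $d\le7$ must therefore contain a block with three pairs of nonreal eigenvalues, although every pole of the plant is real.

## V. Conclusion

For strictly proper, symmetric, uniformly damped NI systems with simple poles, the NI lemma of [1] can be strengthened to a block diagonal form with blocks of size at most six, and six is the least size for which this holds. The price is a nonminimal realization. For the example of Section IV, the least dimension of such a realization is $\Theta(\varepsilon^{-2})$.

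Two questions remain open. We have not treated nonsymmetric systems, and we have not shown that the exponent $2/(k-2)$ in Theorem 2 is attained when $k\ge4$.
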